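# On the Power of SVD Below the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vanilla-SVD algorithm projects the columns of an adjacency matrix onto its first $k$ eigenvectors and clusters them by distance. Mao and Zhang proved that it recovers the symmetric stochastic block model with up to roughly $\sqrt n$ clusters. We ask how much further this projection can go when the clusters have constant density $p$ and the density $q$ between them is small.

We show that vanilla-SVD fails polynomially below the Kesten–Stigum threshold, but that the projection is not the obstacle. If the projected points are rescaled to unit length, the same algorithm recovers every cluster down to the sharp threshold
$$\frac{3p^2}{q\sqrt k}=\sqrt{2\log(n^2q)}-\sqrt{2\log(n/k)}.$$
For $k\ge n^{2/3+\varepsilon}$, this is a polynomial factor beyond Kesten–Stigum. Recovery there is exact even though the first $k$ eigenvectors are asymptotically orthogonal to every cluster.

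## 1 Introduction

Spectral clustering is usually explained as denoising. The data matrix is a low-rank signal plus noise, its leading eigenvectors approximate those of the signal, and projecting onto them removes most of the noise. On this account, spectral clustering should stop working once the signal eigenvalues sink into the spectrum of the noise. We test this prediction in the most basic model of graph clustering.

**Stochastic block model.** In the symmetric model $\mathsf{SSBM}(V,n,k,p,q)$, each of the $n$ vertices joins one of the clusters $V_1,\dots,V_k$ independently and uniformly. Write $u\sim v$ if $u$ and $v$ share a cluster. Given the clusters, the entries $\widehat G_{uv}$, $u\le v$, of the symmetric adjacency matrix are independent Bernoulli variables. Their mean is $p$ if $u\sim v$ and $q$ otherwise. As in [MZ23], loops are allowed.

**The Kesten–Stigum threshold.** Put
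$$s=\frac nk,\qquad d=nq(1-q),\qquad \theta=\frac{(p-q)s}{\sqrt d}.$$
When most edges join different clusters, $\theta$ compares the informative eigenvalues with the noise, and $\theta=1$ is the Kesten–Stigum threshold. We work polynomially below it. Throughout, $p\in(0,1]$ and $\varepsilon\in(0,1/10]$ are fixed, $n\to\infty$, and
$$q\le p/2,\qquad s\ge n^{\varepsilon},\qquad \theta\le n^{-\varepsilon}.\tag{A}$$

### 1.1 Motivations: Are Extra Steps Redundant?

Let $P$ be the orthogonal projection onto the eigenvectors of the $k$ largest eigenvalues of $\widehat G$. Vanilla-SVD represents a vertex $u$ by its projected column $\rho(u)=P\widehat G_u$. Answering a question of Vu [Vu18] in the symmetric case, Mao and Zhang [MZ23] showed that this representation can be clustered directly, without sample splitting or cleanup. For $p-q=\Theta(1)$, their theorem allows $k=O(\sqrt n/\log^6 n)$, however small $q$ is.

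This raises two questions. How many clusters can the rank-$k$ projection really handle? And can a generic extra step, one that knows nothing about the model, change the answer?

### 1.2 Our Results

We use the implementation of `ClusterByDistance` given in [Vu18, MZ23]. It builds a minimum spanning tree of the points, deletes the $k-1$ longest edges, and outputs the components.

> **Algorithm 1 (vanilla-SVD).** Run `ClusterByDistance` on the points $\rho(u)$.
>
> **Algorithm 2 (normalized-SVD).** Run `ClusterByDistance` on the points $\rho(u)/\|\rho(u)\|$.

Call a representation *obstructed* if some vertex is farther from all other members of its cluster than some two vertices of different clusters are from each other. In that case neither the spanning tree nor any distance threshold recovers the partition.

**Theorem 1.1.** *Under (A), with probability $1-o(1)$ the representation $\rho$ is obstructed, and Algorithm 1 fails.*

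Our main result is the exact threshold of Algorithm 2. Define
$$\Lambda=\frac{3p^2}{q\sqrt k},\qquad \Lambda_*=\sqrt{2\log(n^2q)}-\sqrt{2\log(n/k)}.$$

**Theorem 1.2.** *Assume (A) and fix $\delta\in(0,1)$. The following hold with probability $1-o(1)$.*

1. *If $\Lambda\ge(1+\delta)\Lambda_*$, then Algorithm 2 recovers all clusters.*
2. *If $\Lambda\le(1-\delta)\Lambda_*$, then the normalized representation is obstructed, and Algorithm 2 fails.*

This success cannot be explained by denoising.

**Proposition 1.3.** *Under (A), with probability $1-o(1)$, the second eigenvalue of $\widehat G$ is at most $(2+o(1))\sqrt d$, and $\|P\mathbf 1_{V_i}\|\le n^{-c}\|\mathbf 1_{V_i}\|$ for every $i$. Here $c>0$ is a constant.*

**Regarding the parameters.** Under (A) we have $\Lambda_*\asymp\sqrt{\log n}$. Thus Algorithm 1 cannot go polynomially beyond $k=\sqrt{n/q}$, while Algorithm 2 continues until $k\asymp 1/(q^2\log n)$. The second bound is the larger one when $q\le n^{-1/3-\Omega(1)}$. Here are two examples.

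- For $q=n^{-2/5}$, Algorithm 1 fails from $k=n^{7/10+\varepsilon}$ on. Algorithm 2 succeeds from there up to a sharp threshold of order $n^{4/5}/\log n$.
- For $q=n^{-1/2}$, Algorithm 1 fails and Algorithm 2 succeeds on the whole range $n^{3/4+\varepsilon}\le k\le n^{1-\varepsilon}$. At the upper end, $\theta^2\asymp n^{-1/2+2\varepsilon}$.

### 1.3 Comparison with Existing Analyses

**Spectral clustering.** The guarantees we know for clustering the first $k$ eigenvectors, including [LR15, Vu18, Lei19, AFWZ20, MZ22, MZ23, Zha23], need the informative eigenvalues to stand out from the noise. None of them applies under (A). To our knowledge, Theorem 1.2 is the first recovery guarantee for this embedding below the Kesten–Stigum threshold.

**Normalization.** Rescaling the rows is a standard step [NJW01]. In block models it is normally used to remove degree heterogeneity that is built into the model [QR13, Jin15], and our model has none. For the related Laplacian normalization, Sarkar and Bickel [SB15] found constant-factor gains with two clusters. Here rescaling changes the exponent of the recovery threshold.

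**Other algorithms below the threshold.** When $k\gg\sqrt n$, efficient recovery below Kesten–Stigum is possible by counting common neighbors [CX16], non-backtracking walks [CMSW25], or larger motifs [CGV25]. Counting common neighbors already covers more parameters than Algorithm 2. As in [MZ23], our aim is to understand a standard algorithm, and we claim no new tractable regime.

### 1.4 Proof Outline and Technical Contributions

We expand the Gram matrix of the points entry by entry. Suppose $\Lambda\ge1$. After removing the first eigenvector and a common factor, the expansion reads informally
$$\langle\rho(u),\rho(v)\rangle\approx\underbrace{\frac{2}{\sqrt d}\,\widehat G_{uv}}_{\text{edge term}}+\underbrace{\frac{3sp^2}{d}\,\mathbb I[u\sim v]}_{\text{cluster term}}+\underbrace{\frac{X_{uv}}{\sqrt k}}_{\text{noise term}},\qquad \|\rho(u)\|^2\approx1+3\,\frac{\deg u-nq}{d},$$
where $X_{uv}$ is nearly standard Gaussian.

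**The cluster term.** Two vertices of one cluster have about $sp^2$ common neighbors inside it. The eigenvectors at the edge of the noise spectrum therefore count common neighbors collectively. The ratio of the cluster term to the noise level is $\Lambda$.

**Why vanilla-SVD fails.** The squared lengths fluctuate by $d^{-1/2}$, which is about $1/\theta$ times the cluster term. Euclidean distances therefore mostly compare degrees. Rescaling removes this effect.

**The threshold.** After rescaling, the edge term makes adjacent pairs closer than non-adjacent ones. The largest noise on an edge between clusters is about $\sqrt{2\log(n^2q)}$. Each cluster stays connected through edges whose noise is nearly $\sqrt{2\log s}$. The cluster term must make up the difference, which is $\Lambda_*$.

**Technical contribution.** Like [MZ23], we replace $P$ by a more tractable function of the matrix and study its entries. Without an eigenvalue gap, their polynomial no longer approximates $P$. We use resolvents instead, with the Schur complement and continuity method for local laws from [EKYY13]. The difficulty is that the cluster term is smaller than the entrywise error of a local law. We extract it through a second self-consistent equation, for sums over a cluster, and we identify the distribution of the remainder.

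### 1.5 Discussion and Future Directions

Our results concern constant $p$ and leave open the window $\theta=n^{-o(1)}$. The lower bounds cover spanning-tree and threshold implementations of `ClusterByDistance`. They do not rule out other procedures on $\rho$, and Algorithm 2 is itself such a procedure. It would be interesting to know whether Lloyd's algorithm can also use the cluster term.

## 2 Preliminaries

**Notations.** Let $H=\widehat G/\sqrt d$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let $H^{(T)}$ be $H$ with the rows and columns in $T$ deleted. Vectors and matrices built from it are padded with zeros when needed. A set $T$ is *admissible* if $|T|\le3s$ and $T$ is determined by the partition. Let $\mathcal F_u$ be generated by the partition and $H^{(u)}$. We write $J=\mathbf 1\mathbf 1^\top$, and $\bar\Phi$ for the standard Gaussian upper tail. Degrees do not count loops, and $x_u=(\deg u-nq)/d$.

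Constants $c,C>0$ depend only on the fixed parameters and may change between lines. An event holds *with very high probability* (w.v.h.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le n^aZ$ w.v.h.p. for every fixed $a>0$. All such bounds are uniform in the indices. By Chernoff's bound, $|V_i|=s+O_\prec(\sqrt s)$, and we assume throughout that $s/2\le|V_i|\le2s$.

Set
$$\kappa=s^{-2/3},\quad \tau=\frac{4\sqrt k}{n}=\frac4{\sqrt{sn}},\quad \eta_0=n^{\varepsilon-1},\quad \mu=\frac q{\sqrt d},\quad \nu=\frac\theta s.$$
Assumption (A) gives
$$s\asymp\theta\sqrt d,\quad k\ge\sqrt n,\quad \mu\le n^{-1/2},\quad \tau\ge n^{-3/4},\quad \Lambda\asymp\frac1{d\tau},\quad x_u\prec d^{-1/2}.\tag{1}$$
If $\Lambda\ge1$, then $d\le3s\sqrt k\le C\theta\sqrt{dk}$. Hence
$$\Lambda\ge1\quad\Longrightarrow\quad d\le C\theta^2k\ \text{ and }\ s\le C\theta^2\sqrt k.\tag{2}$$
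A quantity is *negligible* if it is $O(n^{-c}(\tau+1/d))$ w.v.h.p. For example, $\eta_0\log n$ is negligible.

Write $H_{uw}=\bar H_{uw}+\mu+\nu\,\mathbb I[u\sim w]$. Given the partition, $\bar H_{uw}$ is centered and bounded by $d^{-1/2}$. Its variance is $1/n$ if $u\not\sim w$.

**Proposition 2.1.** *Let $\bar h=(\bar H_{uw})_{w\ne u}$. Let the complex vector $x$ and the complex symmetric matrix $M$ be $\mathcal F_u$-measurable, and suppose $M$ has zero diagonal. Then*
$$\bar h^\top x\prec\frac{\|x\|}{\sqrt n}+\sqrt{\frac sd}\,\|x\|_\infty,\qquad \bar h^\top M\bar h\prec\max_w\frac{\|Me_w\|}{\sqrt n}+\sqrt{\frac sd}\,\max_{v,w}|M_{vw}|.$$

*Proof.* The first bound is Bernstein's inequality. For the second, apply it to the inner sums of the martingale $2\sum_w\bar h_w\sum_{v<w}M_{wv}\bar h_v$. Then use Freedman's inequality and $\sum_w\operatorname{Var}\bar h_w\le2$. ∎

**Proposition 2.2** ([EKYY13, Lemma 4.4, Theorems 2.8 and 2.12, Remark 2.15]). *Let $W$ be symmetric with independent entries $(\mathrm{Bernoulli}(q)-q)/\sqrt d$, where $q\le1/2$ and $d\ge n^c$. Then:*

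1. *$\|W\|\le2+O_\prec(1/d+n^{-2/3})$.*
2. *The empirical distribution function of the eigenvalues is within $O_\prec(1/d)$ of the semicircle distribution function, uniformly on $[-3,3]$.*
3. *For $|\operatorname{Re}z|\le3$ and $n^{c-1}\le\operatorname{Im}z\le1$, the entries of $(W-z)^{-1}$ are $O(1)$ w.v.h.p.*

**Proposition 2.3** (Matrix Bernstein inequality [Tro12]). *Let $Y_i$ be independent centered $n_1\times n_2$ matrices of norm at most $B$. If $\sum\mathbf EY_iY_i^\top$ and $\sum\mathbf EY_i^\top Y_i$ have norm at most $\sigma^2$, then*
$$\Pr\Big[\Big\|\sum Y_i\Big\|\ge t\Big]\le(n_1+n_2)\exp\Big(-\frac{t^2}{2\sigma^2+2Bt/3}\Big).$$

**Proposition 2.4** (Gaussian approximation [Zai87]). *Let $Y$ be a sum of independent centered vectors in $\mathbb R^2$, each of norm at most $B$. Let $Z$ be centered Gaussian with the same covariance. For every $t>0$ and every Borel set $A$, with $t$-neighborhood $A^t$,*
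$$\Pr[Y\in A]\le\Pr[Z\in A^t]+Ce^{-ct/B}.$$
*The same holds with $Y$ and $Z$ exchanged.*

**Proposition 2.5.** *If the clusters are the components of the graph of pairs at distance less than some $r$, then `ClusterByDistance` succeeds. If the representation is obstructed, it fails.*

*Proof.* The first claim follows from Kruskal's algorithm. For the second, suppose the algorithm succeeds. Every vertex then has a retained tree edge into its own cluster, and this edge is no longer than any deleted edge. The tree path between two vertices of different clusters contains a deleted edge, which is no longer than their distance. So there is no obstruction. ∎

## 3 Analysis of the Two Algorithms

Let $y$ be the first unit eigenvector of $H$, with $\mathbf 1^\top y\ge0$, and define $y^{(u)}$ from $H^{(u)}$ in the same way. Put $K=H^2P-\lambda_1^2yy^\top$, so that
$$\langle\rho(u),\rho(v)\rangle/d=\lambda_1^2y_uy_v+K_{uv}.$$
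We first state four lemmas. The first two are proved in the appendix, and the other two in Section 4.

**Lemma 3.1 (Eigenvalues).** *W.v.h.p., $\|H-\mu J\|\le3$, $\lambda_2\le2+\kappa$, and $2+\kappa-\lambda_j\asymp(j/n)^{2/3}$ for $k\le j\le n$.*

In particular, $\lambda_1=n\mu+O(1)\asymp\sqrt d$, the other eigenvalues lie in $[-3,3]$, and $\|y-\mathbf 1/\sqrt n\|=O(d^{-1/2})$. These three facts also hold for $H^{(u)}$.

**Lemma 3.2 (First eigenvector).** *We have $\sqrt n\,y_v=1+O_\prec(d^{-1/2})$. For $u\ne v$, w.v.h.p. $\sqrt n\,(y_v-y_v^{(u)})=O(1/d)$.*

The noise term is described by variables $X^T_{uv}$, where $T$ is admissible, $u\in T$ and $v\notin T$. They are defined in (14). For now we only need that $X^T_{uv}$ is a function of the partition, of $H^{(T)}$, and of the entries $H_{uw}$ with $w\notin T\cup\{v\}$. Write $X_{uv}=X_{uv}^{\{u\}}$. Fix a reference vertex $v_0$ and put $\alpha=K_{v_0v_0}$.

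**Lemma 3.3 (Gram matrix).** *W.v.h.p. $\alpha=(4+o(1))/s$, and there are random numbers*
$$b=\frac{8+o(1)}{s\sqrt d},\qquad\beta=\frac{12+o(1)}s,\qquad\gamma=\frac{(12+o(1))\,p(p-q)}d$$
*such that, for all $u\ne v$,*
$$K_{uv}=b\,\widehat G_{uv}+\gamma\,\mathbb I[u\sim v]+\tau X_{uv}+O(\tau+n^{-c}/d),\tag{3}$$
$$K_{uu}=\alpha+\beta(x_u-x_{v_0})+O(b)+O_\prec(\tau).\tag{4}$$
*Moreover, for $v\ne u$, the entry $K_{vv}$ differs negligibly from a function of $H^{(u)}$.*

**Lemma 3.4 (Noise term).**

*(a) We have $X_{uv}\prec1+n^{-c}\Lambda$. If $\Lambda\ge\log n$, then $|X_{uv}|\le\Lambda/4$ w.v.h.p.*

*(b) Suppose $\Lambda\le\log n$. There is an event of very high probability, determined by the partition and $H^{(T)}$, on which*
$$\Pr\big[X^T_{uv}>t,\ X^T_{uv'}>t'\ \big|\ \mathcal F_u,\widehat G_{uv},\widehat G_{uv'}\big]=(1+o(1))\,\bar\Phi(t)\bar\Phi(t')+O(n^{-20}),$$
*uniformly over distinct $v,v'\notin T$ and $t,t'\in[-\infty,\infty)$.*

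*(c) If $1\le\Lambda\le\log n$, then $X^T_{uv}=X_{uv}+O(n^{-c})$ w.v.h.p.*

Since $1/d\le C\theta b$, these lemmas give
$$K_{uv}\prec b+\tau\quad(u\ne v),\qquad K_{uu}-\alpha\prec b+\tau.\tag{5}$$
Note that $s(b+\tau)\le n^{-c}$ and that $s(b+\tau)^2$ is negligible.

### 3.1 From the Gram Matrix to Distances

**Lemma 3.5.** *For each algorithm there is a decreasing affine function $\operatorname{sim}(u,v)$ of the squared distance, the same function for all pairs, such that*
$$\operatorname{sim}(u,v)=K_{uv}-\omega_u-\omega_v+\text{negligible}.$$
*For Algorithm 1, $\omega_u=K_{uu}/2$. For Algorithm 2, $\omega_u$ is negligible if $\Lambda\ge1$. In both cases, for $u\notin\{v,v_0\}$, the number $\omega_v$ differs negligibly from a function of $H^{(u)}$.*

*Proof.* For Algorithm 1, take $-\|\rho(u)-\rho(v)\|^2/(2d)$ and use $\lambda_1^2(y_u-y_v)^2\prec1/n$.

For Algorithm 2, let $\ell^2=\lambda_1^2/n\asymp q$. Dividing $\rho(u)$ by $\sqrt{dn}\,y_u>0$ preserves angles. The new Gram matrix has entries $\ell^2+K'_{uv}$, where $K'_{uv}=K_{uv}/(ny_uy_v)$. Put $\Delta_u=K'_{uu}-\alpha$. By (5) and Lemma 3.2, $\Delta_u\prec b+\tau$, and $K'_{uv}-K_{uv}$ is negligible for $u\ne v$. Taylor expansion gives
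$$(\ell^2+\alpha)\cos\angle(\rho(u),\rho(v))-\ell^2=K'_{uv}-\omega_u-\omega_v+O_\prec\big(s(b+\tau)^2\big),\qquad\omega_u=\frac{\ell^2\Delta_u}{2(\ell^2+\alpha)}.$$
We take the left side as $\operatorname{sim}(u,v)$. If $\Lambda\ge1$, then (2) gives
$$\omega_u\prec sq(b+\tau)\le C\big(\sqrt d/n+\tau d/k\big)\le C\theta\tau.$$

For the last claim, replace $K_{vv}$ and $\alpha$ by the functions of $H^{(u)}$ from Lemma 3.3, replace $y_v$ by $y^{(u)}_v$, and replace $\ell^2$ by $n\mu^2$. Each replacement changes $\omega_v$ negligibly. ∎

### 3.2 The Extremes of the Noise Term

Put $t_{\rm out}=\sqrt{2\log(n^2q)}$ and $t_{\rm in}=\sqrt{2\log s}$, so that $\Lambda_*=t_{\rm out}-t_{\rm in}$. Since $n^2q\ge nd\ge s^4$, we have $t_{\rm out}\ge2t_{\rm in}$. Hence $t_{\rm out}+t_{\rm in}\le3\Lambda_*$ and $\Lambda_*\asymp\sqrt{\log n}$.

**Lemma 3.6.** *Suppose $1\le\Lambda\le\log n$, and fix $\delta'\in(0,1)$. With probability $1-o(1)$:*

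*(a) The maximum of $X_{uv}$ over edges between different clusters lies between $(1-\delta')t_{\rm out}$ and $(1+\delta')t_{\rm out}$.*

*(b) A fixed vertex $u$ has $X_{uv}\le(1+\delta')t_{\rm in}$ for all other $v\sim u$.*

*(c) Every cluster is connected by those of its edges that satisfy $\max(X_{uv},X_{vu})\ge(1-\delta')t_{\rm in}-1$.*

*Proof.* Part (b) and the upper bound in (a) follow from Lemma 3.4(b) and a union bound.

For the lower bound in (a), let $t=(1-\delta')t_{\rm out}$ and $\pi_{\rm out}=q\bar\Phi(t)$, so that $n^2\pi_{\rm out}\to\infty$. Split $V$ into fixed halves $V'$ and $V''$. For $u\in V'$ and $v\in V''$, let $A_{uv}$ be the event that $u\not\sim v$, $\widehat G_{uv}=1$ and $X_{uv}>t$. It has probability $(1+o(1))\pi_{\rm out}$. By Chebyshev's inequality, it suffices to show that two distinct events $A_{uv},A_{u'v'}$ have joint probability at most $(1+o(1))\pi_{\rm out}^2$.

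If $u=u'$, this is Lemma 3.4(b). If $u\ne u'$, Lemma 3.4(c) lets us replace the condition $X_{uv}>t$ by $X^{\{u,u'\}}_{uv}>t-n^{-c}$. The modified event has probability $(1+o(1))\pi_{\rm out}$ and is $\mathcal F_{u'}$-measurable. Now apply Lemma 3.4(b) to $A_{u'v'}$ conditionally on $\mathcal F_{u'}$.

For (c), fix two vertices $v_1,v_2$ of a cluster and list its other vertices as $v_3,v_4,\dots$. Let $T_j=\{v_j,v_{j+1},\dots\}$ and $t=(1-\delta')t_{\rm in}$. At step $j\ge3$, *link* $v_j$ to each earlier vertex $v_i$ with $\widehat G_{v_jv_i}=1$ and $X^{T_j}_{v_jv_i}>t$. The links made before step $j$ are determined by the partition and $H^{(T_j)}$.

Put $\pi_{\rm in}=p\bar\Phi(t)\ge n^c/s$. Condition on the past, and let $B$ be a set of earlier vertices. On the event of Lemma 3.4(b), the second moment inequality gives
$$\Pr[v_j\text{ is linked to }B]\ge(1-o(1))\frac{|B|\pi_{\rm in}}{1+|B|\pi_{\rm in}}.$$
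While the component of $v_1$ has size $i<9/\pi_{\rm in}$, it therefore grows with probability at least $i\pi_{\rm in}/11$ per step. W.v.h.p. it stays at size $i$ for $O(\log^2n/(i\pi_{\rm in}))$ steps. It thus reaches size $9/\pi_{\rm in}$ within $O(\log^3n/\pi_{\rm in})=o(s)$ steps, and so does the component of $v_2$.

Each later vertex is linked to both components with probability at least $1/2$. So w.v.h.p. they merge within $\log^2n$ further steps. By Lemma 3.4(c), every link is an edge of the required kind. A union bound over $v_1,v_2$ finishes the proof. ∎

### 3.3 Putting It Together

*Proof of Theorems 1.1 and 1.2.* By passing to subsequences, we may treat the following cases separately.

**Case 1: $\Lambda\le1$, either algorithm.** Fix $u\ne v_0$. Let $\mathcal G$ be generated by $H^{(u)}$ and the cluster labels of the other vertices. The label of $u$ is uniform and independent of $\mathcal G$. Here $1/d=O(\tau)$. So Lemmas 3.3 and 3.5 give a constant $C_2$ and $\mathcal G$-measurable numbers $\omega_v^*$ such that w.v.h.p.
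$$\big|\operatorname{sim}(u,v)+\omega_u-b\,\widehat G_{uv}-\tau(X_{uv}-\omega^*_v)\big|\le C_2\tau\quad\text{for all }v\ne u.\tag{6}$$
Choose a $\mathcal G$-measurable $r$ with $\sum_{v\ne u}\bar\Phi(r+\omega_v^*)=n^\varepsilon/q$. This is possible because $nq\ge d\ge cn^{4\varepsilon}$.

For all real $t$ we have $\bar\Phi(t-2C_2)\le n^{o(1)}\bar\Phi(t)+n^{-20}$. Apply Lemma 3.4(b) and average over the label of $u$. The expected number of $v\sim u$ with $X_{uv}>r+\omega^*_v-2C_2$ is then at most $n^{\varepsilon+o(1)}/(qk)+o(1)$. This tends to zero, because $qk\ge d/s\ge cn^{3\varepsilon}$.

By Markov's inequality, $\sum_{v\not\sim u}\bar\Phi(r+\omega_v^*)\ge n^\varepsilon/(2q)$ with probability at least $1-2/k$. On this event, count the neighbors $v\not\sim u$ with $X_{uv}>r+\omega_v^*$. By Lemma 3.4(b), given $\mathcal F_u$ this count has mean at least $n^\varepsilon/3$, and its variance is of smaller order than its squared mean. So such a neighbor exists with probability $1-o(1)$. By (6), it is strictly closer to $u$ than every other member of $u$'s cluster. This is an obstruction.

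**Case 2: $\Lambda\ge1$, Algorithm 1.** By (1) and (2), $\tau+1/d\le C\theta b$. Lemmas 3.3–3.5 therefore give
$$-\operatorname{sim}(u,v)=\text{const}+\frac\beta{2d}\big(\deg u+\deg v+O(\sqrt d)\big).\tag{7}$$
Choose $\lfloor\log n\rfloor$ vertices from distinct clusters. Their numbers of neighbors outside this set are independent given the partition. Each is asymptotically normal, with mean $nq+o(\sqrt d)$ and variance $(1+o(1))d$. Fix a constant $C_3$. With probability $1-o(1)$, some vertex $u$ has degree at least $nq+C_3\sqrt d$, and two vertices in different clusters have degree at most $nq$.

Let $u'$ have minimum degree, and take $v'\not\sim u'$ of degree at most $nq$. Every $v$ satisfies $\deg u+\deg v\ge\deg u'+\deg v'+C_3\sqrt d$. For $C_3$ large, (7) gives an obstruction. Together with Case 1, this proves Theorem 1.1.

**Case 3: $\Lambda\ge1$, Algorithm 2.** Now $q\to0$, so $\gamma/\tau=(1+o(1))\Lambda$. Lemmas 3.3 and 3.5 give
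$$\operatorname{sim}(u,v)/\tau=(b/\tau)\,\widehat G_{uv}+\Lambda\,\mathbb I[u\sim v]+X_{uv}+O(1)+o(\Lambda).\tag{8}$$
We have $b/\tau\ge cn^\varepsilon\Lambda$ and $X_{uv}\prec\Lambda$. Hence every adjacent pair is closer than every non-adjacent pair, and it remains to compare edges.

Suppose $\Lambda\ge\log n$. By (8) and Lemma 3.4(a), every edge inside a cluster is shorter than every edge between clusters. Each cluster induces a connected graph w.v.h.p., so Proposition 2.5 gives recovery.

Suppose $\Lambda\le\log n$, and apply Lemma 3.6 with $\delta'=\delta/4$. If $\Lambda\ge(1+\delta)\Lambda_*$, then
$$\Lambda+(1-\delta')t_{\rm in}-(1+\delta')t_{\rm out}\ge\delta\Lambda_*/4.$$
By (8) and parts (a) and (c), each cluster is connected by edges that are shorter than all distances between clusters. So the algorithm succeeds. If $\Lambda\le(1-\delta)\Lambda_*$, then
$$(1-\delta')t_{\rm out}-\Lambda-(1+\delta')t_{\rm in}\ge\delta\Lambda_*/4,$$
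and parts (a) and (b) give an obstruction. Together with Case 1, this proves Theorem 1.2. ∎

*Proof of Proposition 1.3.* The eigenvalue bound is part of Lemma 3.1. Let $\chi=\mathbf 1_{V_i}/\sqrt{|V_i|}$. Since $\lambda_k\ge1$, Lemma 3.2 and (5) give
$$\|P\chi\|^2\le\langle y,\chi\rangle^2+\chi^\top K\chi\prec1/k+1/s+s(b+\tau)\le n^{-c}.\qquad∎$$

## 4 Proofs of Lemmas 3.3 and 3.4: Entrywise Analysis

For admissible $T$ and $z=E+i\eta$, write $R=R^{(T)}(z)=(H^{(T)}-z)^{-1}$ and $g=n^{-1}\operatorname{tr}R$. For $u\notin T$, let $R'=R^{(T\cup\{u\})}$ and
$$h=(H_{uw})_{w\notin T\cup\{u\}}=\bar h+\mu\mathbf 1+\nu\chi,$$
where $\chi$ is now the $0/1$ indicator of $u$'s cluster. We use the standard identities
$$\frac1{R_{uu}}=H_{uu}-z-h^\top R'h,\qquad R_{uv}=-R_{uu}\,h^\top R'e_v\ \ (v\neq u),\qquad R'=R-\frac{Re_ue_u^\top R}{R_{uu}}.\tag{9}$$
We also use $\|Re_v\|^2=\operatorname{Im}R_{vv}/\eta$ and $|\operatorname{tr}R-\operatorname{tr}R'|\le1/\eta$.

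### 4.1 A Local Law

By Lemma 3.1, there is a constant $C_1$ with $\lambda_{2k}\ge2-C_1\kappa$ w.v.h.p. Define
$$\mathcal D=\{2-C_1\kappa\le E\le2+2\kappa,\ \eta_0\le\eta\le\kappa\},\qquad\Psi=\min\Big\{\frac1{\sqrt{n\eta}},\frac{\sqrt k}{n\eta}\Big\}.$$
Let $\Omega(z)$ be the event that all entries of $R$ have modulus at most $10$ and all diagonal entries have modulus at least $1/10$.

**Lemma 4.1.** *W.v.h.p., $\Omega(z)$ holds for all $z$ with $|E-2|\le1$ and $\eta_0\le\eta\le1$. Simultaneously for all $z\in\mathcal D$,*
$$R_{uv}=g\,\mathbb I[u=v]+O_\prec(d^{-1/2}+\Psi),\qquad\|Re_v\|\prec\sqrt n\,\Psi,\qquad g=-1+O(n^{-c}).$$

*Proof.* Put
$$\psi=\frac{1+\max_v\|Re_v\|}{\sqrt n}+\frac1{n\eta},\quad\xi=d^{-1/2}+\psi,\quad m=\max_{v\ne w}|R_{vw}|,\quad m'=\max_v|R_{vv}-g|.$$
We first work on $\Omega(z)$. There $\psi\le C(n\eta)^{-1/2}$, and (9) gives $\|R'e_v\|\le C\sqrt n\,\psi$ and $|R'_{vw}-R_{vw}|\le10m^2$.

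*The mean of the row.* Let $H'=H^{(T\cup\{u\})}$, of dimension $n'$. Then
$$n'\mu R'\mathbf 1=\mathbf 1-R'(H'-\mu J-z)\mathbf 1,\qquad\|H'-\mu J-z\|\le7.$$
Hence $\|\mu R'\mathbf 1\|_\infty\le C\psi$ and $\|\mu R'\mathbf 1\|\le C/(\sqrt n\,\eta)$. Multiplying the identity by $\mu\mathbf 1^\top$ and using the second bound gives $|\mu^2\mathbf 1^\top R'\mathbf 1|\le C\psi$.

*Off-diagonal entries.* Let $\zeta_{uv}=\sum_{w\not\sim u,\,w\ne v}\bar h_wR'_{wv}+\mu\mathbf 1^\top R'e_v$. By Proposition 2.1, $\zeta_{uv}\prec\psi+m\sqrt{s/d}$ and
$$-\frac{R_{uv}}{R_{uu}}=H_{uv}R'_{vv}+\nu\sum_{w\sim u,\ w\ne u,v}R'_{wv}+\zeta_{uv}+O_\prec\big(\mu+m\sqrt{s/d}\big).\tag{10}$$
Thus $m\prec\xi+\theta m$. Since $\theta\le n^{-\varepsilon}$, this gives $m\prec\xi$.

*Diagonal entries.* Let $M$ be the off-diagonal part of $R'$. We have
$$\|\mu M\mathbf 1\|_\infty\le C\psi,\quad\|\nu M\chi\|\le C\theta\sqrt n\,\psi,\quad\|\nu M\chi\|_\infty\le C\theta m,\quad\mu^2\mathbf 1^\top M\mathbf 1=-n\mu^2g+O(\psi).$$
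Expanding $h$ and applying Proposition 2.1,
$$h^\top Mh=\nu^2\chi^\top M\chi-n\mu^2g+O_\prec\big(\psi+\xi\sqrt{s/d}\big).$$
Next, $h_w^2=h_w/\sqrt d$ and $\sum_w(R'_{ww}-g)=O(s+1/\eta)$. So Proposition 2.1 also gives
$$\sum_wh_w^2R'_{ww}=\Big(\frac{nq}d+x_u\Big)g+O_\prec\Big(\psi+\frac{m'+m^2}{\sqrt d}\Big),$$
where $x_u\prec d^{-1/2}$ is computed with $T$ deleted. Since $nq/d-n\mu^2=1$,
$$-\frac1{R_{uu}}=z+g+x_ug-H_{uu}+\nu^2\chi^\top M\chi+O_\prec\Big(\psi+\xi\sqrt{s/d}+\frac{m'}{\sqrt d}\Big).\tag{11}$$
In particular, $-1/R_{uu}=z+g+O_\prec(\xi)$. Multiplying by $R_{uu}$ and averaging over $u$ gives $g^2+zg+1\prec\xi$. As $|z|\le\sqrt{10}$, it follows that $1/5\le|z+g|\le5$. Therefore $1/6\le|R_{uu}|\le6$ and $m'\prec\xi$.

*Continuity.* At $\eta=1$, the event $\Omega(z)$ holds w.v.h.p. by (9), because $\|h\|^2\le3$. We have just shown that, on $\Omega(z)$, its defining inequalities hold w.v.h.p. with constant room to spare. Decreasing $\eta$ by $n^{-3}$ changes each entry by at most $1/n$. So $\Omega(z)$ propagates down to $\eta_0$. A union bound over a polynomially fine grid and Lipschitz continuity make all estimates simultaneous in $z$.

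*The domain $\mathcal D$.* For $z\in\mathcal D$, Lemma 3.1 gives
$$n\eta\operatorname{Im}g\le3s+\sum_j\frac{\eta^2}{(\lambda_j-E)^2+\eta^2}\le Ck+C\sum_{j>k}(k/j)^{4/3}\le Ck.$$
Also $\operatorname{Im}R_{vv}\le\operatorname{Im}g+O_\prec(\xi)$, $d^{-1/2}\le k/(n\eta)$ and $1/n\le k/(n\eta)^2$. Hence $\psi^2\prec k/(n\eta)^2+\psi/(n\eta)$, and so $\psi\prec\Psi$. Finally, $(g+1)^2=(g^2+zg+1)-(z-2)g=O(n^{-c})$. ∎

### 4.2 Extracting the Cluster Term

Take $T=\emptyset$. Put $\sigma=sp(p-q)/d$ and
$$\mathcal E=\sqrt s/d+n^{-1/2}+\theta\Psi+\Psi^2.$$
On $\mathcal D$, each of $\xi^2$, $\xi\sqrt{s/d}$, $\mu$ and $1/k$ is $O_\prec(\mathcal E)$.

**Lemma 4.2.** *Simultaneously for $z\in\mathcal D$ and $u\ne v$,*
$$R_{uv}=-g^2H_{uv}+\frac{\sigma g^3}{1+\theta g}\,\mathbb I[u\sim v]-g\,\zeta_{uv}+O_\prec(\mathcal E),$$
$$R_{uu}-R_{vv}=g^3(x_u-x_v)-g^2(H_{uu}-H_{vv})+O_\prec(\Psi+\mathcal E).$$

*Proof.* Fix a cluster $U$ and let $S_v=\nu\sum_{w\in U\setminus\{v\}}R_{wv}$, so that $S_v\prec\theta\xi$. For $u\in U\setminus\{v\}$, the cluster sum in (10) is $S_v+O_\prec(\xi^2)$. The whole right side of (10) is $O_\prec(\xi)$. Replacing $R_{uu}$ and $R'_{vv}$ by $g$ therefore gives
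$$R_{uv}=-g^2H_{uv}-gS_v-g\,\zeta_{uv}+O_\prec(\mathcal E).$$
Multiply by $\nu$ and sum over $u\in U\setminus\{v\}$. We have $\nu|U\setminus\{v\}|=\theta+O_\prec(\sqrt{s/d})$ and $\theta\zeta_{uv}\prec\mathcal E$. Chernoff's bound gives
$$\nu\sum_{u\in U\setminus\{v\}}H_{uv}=\sigma\,\mathbb I[v\in U]+O_\prec\big((\sqrt s+sq)/d\big),$$
and $sq/d\le2/k$. Hence $(1+\theta g)S_v=-\sigma g^2\,\mathbb I[v\in U]+O_\prec(\mathcal E)$. Substituting back proves the first formula.

For $u\in U$, the term $\nu^2\chi^\top M\chi$ in (11) equals
$$\nu\sum_{v\in U\setminus\{u\}}\big(S_v+O_\prec(\xi^2)\big)=-\frac{\theta\sigma g^2}{1+\theta g}+O_\prec(\mathcal E).$$
The main term does not depend on $u$ or $U$. Subtract (11) for $v$ from (11) for $u$, and multiply by $R_{uu}R_{vv}=g^2+O_\prec(\xi)$. This proves the second formula. ∎

### 4.3 An Approximation of the Projection

Let $\bar a=2+2\kappa$. For $a\in[2-C_1\kappa,2+\kappa]$ and $f$ analytic on $\mathcal D$, define
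$$I_a[f]=\frac1\pi\operatorname{Im}\int_a^{\bar a}f(E+i\eta_0)\,dE.$$
By Cauchy's theorem, we may instead integrate along the other three sides of the rectangle $[a,\bar a]\times[\eta_0,\kappa]$. This path $\Gamma$ has length $O(\kappa)$, and
$$\int_\Gamma\Psi\,|dz|\le C\tau\log n,\qquad\int_\Gamma\Psi^2\,|dz|\le\frac{C\log n}n.\tag{12}$$
Since $\kappa(\sqrt s/d+n^{-1/2})\le s^{-1/6}(1/d+\tau)$, the integral of $\mathcal E$ along $\Gamma$ is negligible.

The function $\varphi_a(\lambda)=I_a[(\lambda-z)^{-1}]$ takes values in $[0,1]$. It differs from the indicator of $(a,\bar a)$ by $O(\epsilon_a(\lambda))$, where
$$\epsilon_a(\lambda)=\frac{\eta_0}{\eta_0+|\lambda-a|}+\frac{\eta_0}{\eta_0+|\lambda-\bar a|}.$$
Since $\operatorname{Im}R_{vv}\le10$, the spectral measure of $H^{(T)}$ at $e_v$ gives mass at most $20\eta$ to $[E-\eta,E+\eta]$, whenever $|E-2|\le1$ and $\eta\ge\eta_0$. Dyadic summation and Cauchy–Schwarz yield the following.

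> **(∗)** A matrix that is diagonal in an eigenbasis of $H^{(T)}$, with weight $O(\epsilon_a(\lambda))$ at each eigenvalue $\lambda$, has entries $O(\eta_0\log n)$. Unit eigenvectors with eigenvalue in $[1,3]$ have squared entries $O(\eta_0)$.

Let $a_T=\lambda_k(H^{(T)})$, which lies in the allowed range by interlacing. Define
$$F^T=\varphi_{a_T}(H^{(T)})=I_{a_T}[R^{(T)}].$$
By (∗), $I_{a_T}[g]=(k-1)/n+O(\eta_0\log n)$, and the entries of $(F^T)^2-F^T$ are $O(\eta_0\log n)$. Together with Lemma 4.1 and (12), this shows that for $v,w\notin T$,
$$F^T_{vw}\ \text{ and }\ \big((F^T)^2\big)_{vw}\ \text{ both equal }\ \frac{\mathbb I[v=w]}s+O_\prec\Big(\frac\kappa{\sqrt d}+\tau\Big).\tag{13}$$
The error here is $O(n^{-c}/s)$. We can now define the noise variables:
$$X^T_{uv}=\frac4\tau\sum_{w\notin T,\ w\not\sim u,\ w\ne v}\bar H_{uw}F^T_{wv}.\tag{14}$$

*Proof of Lemma 3.3.* Take $T=\emptyset$ and any $a\in[\lambda_{k+1},\lambda_k]$. We have $z^2/(\lambda-z)=\lambda^2/(\lambda-z)-\lambda-z$ and $\lambda_1^2\varphi_a(\lambda_1)=O(\eta_0)$. So (∗) gives
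$$K_{uv}=I_a[z^2R_{uv}]+O(\eta_0\log n),\qquad I_a[g]=(k-1)/n+O(\eta_0\log n).\tag{15}$$
Eigenvalues equal to $a$ cause no difficulty, since $\epsilon_a(a)\ge1$.

Let $f(x)$ be one of $x$, $-x^2$, $x^3$ and $x^3/(1+\theta x)$. Since $g=-1+o(1)$ and $f$ is real on the real axis, on the line $\eta=\eta_0$ we have
$$\operatorname{Im}\big(z^2f(g)\big)=(4f'(-1)+o(1))\operatorname{Im}g+O(\eta_0).$$
Now use $\operatorname{Im}g>0$ and (15). It follows that $I_a[z^2f(g)]=(4f'(-1)+o(1))/s$, and that this number varies by only $O(\eta_0\log n)$ as $a$ ranges over $[\lambda_{k+1},\lambda_k]$. With $a=\lambda_k$, set
$$b=\frac{I_a[-z^2g^2]}{\sqrt d},\qquad\beta=I_a[z^2g^3],\qquad\gamma=\sigma\,I_a\Big[\frac{z^2g^3}{1+\theta g}\Big].$$
These have the stated values. Lemma 4.1, (12) and (15) give $\alpha=(4+o(1))/s$. Integrating the second formula of Lemma 4.2 gives (4).

For (3), use (15) with $a=a_{\{u\}}$, which lies in $[\lambda_{k+1},\lambda_k]$ by interlacing. Integrate the first formula of Lemma 4.2. On $\Gamma$ we have $-z^2g=4+O(n^{-c})$ and $\zeta_{uv}\prec\Psi+\mathcal E$. So, up to a negligible error,
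$$K_{uv}-b\,\widehat G_{uv}-\gamma\,\mathbb I[u\sim v]=4I_a[\zeta_{uv}]=\tau X_{uv}+4\mu\mathbf 1^\top F^{\{u\}}e_v.$$
To bound the last term, split $\mathbf 1$ along $y^{(u)}$ and its orthogonal complement. The first part contributes $O(\eta_0)$. The second has norm $O(\sqrt{n/d})$, and $\|F^{\{u\}}e_v\|=O(s^{-1/2})$ by (13). It therefore contributes $O(\mu\sqrt{n/(ds)})=O(\tau)$. This proves (3).

Finally, $R_{vv}-R^{(u)}_{vv}\prec\xi^2$. So $K_{vv}$ differs negligibly from $I_{a_{\{u\}}}[z^2R^{(u)}_{vv}]$, which is a function of $H^{(u)}$. ∎

### 4.4 The Distribution of the Noise Term

*Proof of Lemma 3.4.* Condition on $\mathcal F_u$ and assume (13), which concerns only $H^{(T)}$. The summands in (14) are independent and centered. They are bounded by $O_\prec(\kappa/(d\tau)+d^{-1/2})$, hence by $n^{-c}(1+\Lambda)$. Their total variance is at most $s\|F^Te_v\|^2=1+o(1)$. Bernstein's inequality gives (a).

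For (b), omit the terms $w\in\{v,v'\}$. This changes $X^T_{uv}$ and $X^T_{uv'}$ by $O(n^{-c})$ and makes them conditionally independent of $\widehat G_{uv}$ and $\widehat G_{uv'}$. Their covariance matrix has entries $s\sum_wF^T_{wi}F^T_{wj}$, for $i,j\in\{v,v'\}$, where the sum omits $v$, $v'$ and the cluster of $u$. By (13), the first two omitted terms are $O(s^{-2})$ and each of the others is $O(n^{-c}s^{-2})$. So the covariance matrix is $I+O(n^{-c})$.

Apply Proposition 2.4 to a quadrant, with $B=n^{-c}$ and neighborhood radius $\sqrt B$. On the ball of radius $\log n$, shifting the thresholds and the covariance by $O(n^{-c})$ changes the Gaussian density by a factor $1+o(1)$. The mass outside this ball is $O(n^{-20})$. This proves (b).

For (c), let $D=(F^{\{u\}}-F^T)e_v$. By Proposition 2.1 and (13),
$$X_{uv}-X^T_{uv}\prec\sqrt s\,\|D\|+s^{-1/6}\Lambda+\theta.$$
It suffices to show that $\|D\|\le n^{-c}s^{-1/2}$. We pass from $F^{\{u\}}$ to $F^T$ in two stages.

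First keep the matrix $H^{(u)}$ and move the cutoff from $a_{\{u\}}$ to $a_T$. By interlacing, at most $3s$ eigenvalues lie strictly between the two cutoffs. By (∗), the change in column $v$ has squared norm $O(s\eta_0\log n)$. This is at most $n^{-c}/s$, because $s^2\eta_0\le C\theta^2n^\varepsilon\le Cn^{-\varepsilon}$.

Then keep the cutoff and delete the other vertices of $T$ one at a time. By (9) and Lemma 4.1, each deletion changes $Re_v$ by $O_\prec\big((d^{-1/2}+\Psi)\sqrt n\,\Psi\big)$ in norm. By (12) and (2), the total change in column $v$ has norm
$$O_\prec\big(s\sqrt n\,(\tau/\sqrt d+1/n)\big)=O_\prec(\theta\sqrt n\,\tau)=O_\prec(\theta s^{-1/2}).\qquad∎$$

## A The Eigenvalues

*Proof of Lemma 3.1.* Resample the entries of $\widehat G$ inside the clusters as $\mathrm{Bernoulli}(q)$, subtract $qJ$, and divide by $\sqrt d$. The resulting matrix $W$ is independent of the partition and satisfies Proposition 2.2. In particular, $\|W\|\le2+\kappa/4$ w.v.h.p. The matrix $H-\mu J-W$ is block diagonal with entries bounded by $d^{-1/2}$, so its norm is $O(\theta)$. This proves the first claim.

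Weyl's inequality is too weak for the other claims, since $\theta$ may exceed $\kappa$. We compare quadratic forms instead. Let $Z$ be the $n\times k$ membership matrix and $\bar Z=Z-\mathbf EZ$, so that $\bar Z\bar Z^\top=ZZ^\top-J/k$. Write $W=W_{\rm out}+W_{\rm in}$ for the parts of $W$ between and inside clusters, and let $N$ be the part of $\bar H$ inside clusters. Then
$$H=H_0+(\mu+\nu/k)J,\qquad H_0=W_{\rm out}+N+\nu\bar Z\bar Z^\top.$$

Let $Q_0=2+\kappa/2-W\succeq\kappa/4$ and $L=\log^3n$. For $x\ge\kappa/4$ we have $1/x\le17x/(x^2+\kappa^2)$. So Proposition 2.2(3) at $z=2+\kappa/2+i\kappa$ gives $(Q_0^{-1})_{uu}=O(1)$.

The rows of $\bar Z$ are independent, centered and independent of $W$. They have norm at most $1$ and covariance at most $I/k$. Apply Proposition 2.3 to $Q_0^{-1/2}\bar Z$, written as a sum over these rows. The summands have norm $O(1)$, and the variance parameter is at most $\|Q_0^{-1}\|+\operatorname{tr}Q_0^{-1}/k=O(s)$. Hence $\|Q_0^{-1/2}\bar Z\|^2\le Ls$ w.v.h.p. We have shown that w.v.h.p.
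$$\lambda_{\max}(W+Y)\le2+\kappa/2\quad\text{for }Y=\frac{e_ue_u^\top}L\text{ and for }Y=\frac{\bar Z\bar Z^\top}{Ls}.$$

Now $W_{\rm out}=\mathbf E[W\mid W_{\rm out},Z]$, the function $\lambda_{\max}$ is convex, and all matrices involved have polynomially bounded norm. By Jensen's and Markov's inequalities, $\lambda_{\max}(W_{\rm out}+Y)\le2+2\kappa/3$ w.v.h.p. Thus $Q=2+\kappa-W_{\rm out}$ satisfies
$$Q\succeq\kappa/3,\qquad(Q^{-1})_{uu}\le L,\qquad0\preceq\nu\bar Z\bar Z^\top\preceq\theta LQ.$$

Condition on $W_{\rm out}$ and $Z$, and apply Proposition 2.3 to $Q^{-1/2}NQ^{-1/2}$, written as a sum over pairs inside clusters. With $f_u=Q^{-1/2}e_u$, the summands are $N_{uv}(f_uf_v^\top+f_vf_u^\top)$, halved when $u=v$. They have norm at most $2L/\sqrt d$, and their squares are at most $(2L/d)(f_uf_u^\top+f_vf_v^\top)$. The variance parameter is therefore $O(Ls/(d\kappa))\le n^{-c}$. So $\|Q^{-1/2}NQ^{-1/2}\|=o(1)$ w.v.h.p. The same argument applies to $W_{\rm in}$.

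Consequently, $2+\kappa-H_0$ and $2+\kappa-W$ both lie between $Q/2$ and $2Q$. In particular, $\lambda_1(H_0)\le2+\kappa$. The semicircle law gives mass $\asymp x^{3/2}$ to $[2-x,2]$ for $0\le x\le4$, and the error in Proposition 2.2(2) is $o(k/n)$. Hence $2+\kappa-\lambda_j(W)\asymp(j/n)^{2/3}$ for $j\ge k/2$. By the min-max principle, the same holds for $H_0$. Finally, $\lambda_j(H_0)\le\lambda_j(H)\le\lambda_{j-1}(H_0)$ by rank-one interlacing. ∎

## B The First Eigenvector

*Proof of Lemma 3.2.* Let $\tilde y$ be $y$ with coordinate $u$ deleted, and let $h=(H_{uw})_{w\ne u}$, so that $\|h\|=O(1)$ w.v.h.p. The eigenvalue equation gives
$$(\lambda_1-H^{(u)})\Big(\tilde y-\frac{y_uh}{\lambda_1}\Big)=\frac{y_uH^{(u)}h}{\lambda_1}.$$
On the orthogonal complement of $y^{(u)}$, the matrix $H^{(u)}$ has norm at most $3$. So, for some scalar $c_u$,
$$\tilde y=c_uy^{(u)}+y_uh/\lambda_1+r,\qquad\|r\|\le C|y_u|/d.$$
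Thus $\tilde y-c_uy^{(u)}$ has Euclidean norm $O(|y_u|/\sqrt d)$ and entries $O(|y_u|/d)$.

Both $y$ and $y^{(u)}$ are unit vectors within $O(d^{-1/2})$ of $\mathbf 1/\sqrt n$. It follows that $y_u=O(d^{-1/2})$, $c_u=1+O(1/d)$, $\mathbf 1^\top y^{(u)}=\sqrt n\,(1+O(1/d))$ and $\|y^{(u)}\|_\infty\le2\|y\|_\infty$. By Proposition 2.1,
$$\lambda_1y_u=H_{uu}y_u+h^\top\tilde y=\mu\sqrt n\,(1+O(1/d))+O_\prec(\|y\|_\infty).$$
Since $\lambda_1=n\mu+O(1)\asymp\sqrt d$, maximizing over $u$ gives $\|y\|_\infty=O(n^{-1/2})$. Substituting this into the last display proves the first claim. Substituting it into the entrywise bound on $\tilde y-c_uy^{(u)}$ proves the second. ∎
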